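# The Worst-Case Overhead of the In-Crowd Algorithm on Restricted Isometry Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—The in-crowd algorithm for basis pursuit denoising admits at most $L$ atoms per iteration, so it needs at least $p/L$ iterations to reach a solution with $p$ nonzeros. We study the worst-case factor by which it exceeds this count. We assume exact subproblem solutions, unit-norm atoms, a restricted isometry constant $\delta$ at an order proportional to $p$, and coefficients with subexponential dynamic range, and we let $p\to\infty$ with $L$ and $\delta$ fixed. Put $\kappa=1/(1-\delta)$ for $L=1$ and $\kappa=(1+\delta)/(1-\delta)$ for $L\ge2$. We construct problems on which the factor approaches $\kappa$, and prove that it never exceeds $4\kappa$. Both bounds are sharp: the worst case is $\kappa+o(\delta)$ as $\delta\to0$ and $(4-o(1))\kappa$ as $\delta\to1$. The same proofs show that, under this isometry assumption, orthogonal matching pursuit recovers every $p$-sparse vector from noiseless data in $(1+\delta+o(\delta))p$ iterations, and that the coefficient of $\delta$ is optimal.**

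***Index Terms*—Basis pursuit denoising, greedy algorithms, iteration complexity, lower bounds, restricted isometry.**

## I. Introduction

### A. The Overhead of the In-Crowd Algorithm

Given an $M\times N$ matrix $A$ with unit-norm columns (atoms), data $y$ and a parameter $\lambda>0$, basis pursuit denoising (BPDN) asks for a minimizer $x^*$ of

$$f(x)=\tfrac12\|y-Ax\|_2^2+\lambda\|x\|_1 .\tag{1}$$

The in-crowd algorithm of Gill, Wang and Molnar [1] repeatedly admits the $L$ most useful atoms to an active set, solves (1) on that set, and removes the atoms whose coefficients vanish. Let $T$ be the number of subproblems it solves, and let $p\ge1$ be the number of nonzeros of $x^*$. Including its final optimality check, the algorithm makes at least $\lceil p/L\rceil+1$ passes over the dictionary. Its overhead is

$$k_{\rm out}=\frac{T+1}{\lceil p/L\rceil+1}.$$

In [1], $k_{\rm out}$ is measured to lie between 1.007 and 3.06 on Gaussian problems, and it is left open whether $k_{\rm out}$ can be treated as a constant. We answer this for dictionaries with the restricted isometry property [2].

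### Notation

Unmarked norms are Euclidean. For $0<\delta<1$, we call $A$ *$\delta$-isometric of order $n$* if

$$(1-\delta)\|h\|^2\le\|Ah\|^2\le(1+\delta)\|h\|^2\tag{2}$$

whenever $h$ has at most $n$ nonzeros. Set

$$\alpha=1-\delta,\qquad \gamma=\begin{cases}1,&L=1,\\1+\delta,&L\ge2,\end{cases}\qquad \kappa=\gamma/\alpha .$$

Let $S$ be the support of $x^*$ and let $x_{\min}=\min_{i\in S}|x_i^*|$. We measure dynamic range by

$$\Lambda=\ln\frac{2\|x^*\|^2}{\alpha\,x_{\min}^2}\ \ge\ \ln\frac{2p}{\alpha}.$$

Fix $L$ and $\delta$. Consider sequences of problems in which $p\to\infty$, $\Lambda=o(p)$, and $A$ is $\delta$-isometric of order $6\kappa p$. The *worst-case overhead* $k^*(L,\delta)$ is the supremum, over these sequences, of $\limsup k_{\rm out}=\limsup LT/p$.

*Theorem 1.1:* For every $L\ge1$:

1. $\kappa\le k^*(L,\delta)\le4\kappa$ for all $0<\delta<1$;
2. $k^*(L,\delta)=\kappa+O(\delta^{3/2}\ln(1/\delta))$ as $\delta\to0$;
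3. $k^*(L,\delta)/\kappa\to4$ as $\delta\to1$.

In particular, for small $\delta$ the worst-case overhead is $1+\delta+o(\delta)$ when $L=1$, and $1+2\delta+o(\delta)$ when $L\ge2$.

### B. Organization of the Manuscript

Section II explains where the overhead comes from, and Section III reviews earlier bounds. Section IV gives the upper bounds (also see Appendix A). Section V gives the slow problems (also see Appendix B) and completes the proof of Theorem 1.1. Section VI draws the consequences for computational cost.

## II. Motivation and Background

A heuristic suggests a much smaller overhead than Theorem 1.1 gives. Take $\lambda$ near zero. By (2), the correlations between the missing part of the signal and a moderate number of wrong atoms carry only about a $\delta^2$ fraction of its energy. One might therefore expect about $\delta^2p$ wrong admissions.

The flaw is that each wrong atom is compared with a different missing part. The relevant matrix is a triangular portion of $A^TA-I$, and triangular truncation can increase an operator norm by a logarithmic factor [4]. Our examples use the classical witness of this effect, the kernel $1/(i-j)$. It makes a wrong atom attractive just before its turn, at almost no cost in $\delta$.

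The upper bounds face a different difficulty. The algorithm may delete a correct atom and admit it again, so the number of correct atoms in the active set does not measure progress. We instead compare each decrease of $f$ with the usefulness of the atoms that produced it.

## III. Counting Greedy Iterations

Without conditioning assumptions, related exact methods can take exponentially many steps. This holds for homotopy [5], for Wolfe's method [6], [7], and for the Lawson–Hanson algorithm [7]. Working set methods such as [8], [9] have guarantees in terms of a target accuracy. For the in-crowd algorithm, [1] proves finite termination and an initial phase of geometric decay.

The closest results concern orthogonal matching pursuit (OMP), which corresponds to $L=1$ and $\lambda=0$ without deletions. Guaranteed recovery in exactly $p$ steps requires $\delta$ of order $p^{-1/2}$ [10]. Zhang [11] proved that $O(p)$ steps suffice for a constant $\delta$ (also see [12]). The smallest multiple of $p$ that we know of for all signals is due to Wang and Shim [13], and it tends to about $2.8$ as $\delta\to0$. Livshitz and Temlyakov [14] obtain $(1+\varepsilon)p$ steps with high probability for random signals. Our multiple tends to $1$ for all signals, at the optimal rate.

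For poorly conditioned matrices, Somani *et al.* [15] give upper and lower bounds for OMP that are linear in a restricted condition number up to a logarithmic factor. Our bound for exact termination has no such factor, and its constant is sharp. For the version of OMP that selects $L$ atoms at once, [16] proves a bound of $\max\{p,8p/L\}$ iterations, and [17] proves $O(p/L)$ for slowly decaying signals. None of these OMP analyses includes the $l_1$ term or deletions.

## IV. Upper Iteration Bounds

### A. The In-Crowd Algorithm

Let $\operatorname{soft}(c)=\operatorname{sgn}(c)(|c|-\lambda)_+$, applied entrywise. The algorithm of [1] can be written as follows.

- Step 1) Start with $t=0$, $x_0=0$ and $I_0=\emptyset$.
- Step 2) Compute $v_t=\operatorname{soft}(A^T(y-Ax_t))$. Stop if $v_t=0$.
- Step 3) Let $D_t$ index the $L$ nonzero entries of $v_t$ of largest magnitude, or all of them if there are fewer. Break ties arbitrarily.
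- Step 4) Let $x_{t+1}$ minimize $f$ over vectors supported on $I_t\cup D_t$.
- Step 5) Form $I_{t+1}$ from $I_t\cup D_t$ by deleting the indices where $x_{t+1}$ vanishes. Increase $t$ and return to Step 2).

The results of this section also hold if Step 5) deletes only some of these indices, or none. They also hold for $\lambda=0$, with $x^*$ any minimizer having $p$ nonzeros. They therefore cover OMP.

Write $F_t=f(x_t)-f(x^*)$. Since $x_t$ is optimal on $I_t$, the vector $v_t$ vanishes on $I_t$, and $A^T(y-Ax_t)-v_t$ is a subgradient of $\lambda\|\cdot\|_1$ at $x_t$. Hence

$$f(x_t+h)\ge f(x_t)-\langle v_t,h\rangle+\tfrac12\|Ah\|^2\quad\text{for all }h.\tag{3}$$

The same holds at $x^*$, with $0$ in place of $v_t$.

Define $\theta_t\ge0$ by $L\theta_t^2=\sum_{i\in D_t}v_{t,i}^2$, and put $\theta_T=0$. Then $|v_{t,i}|\le\theta_t$ outside $D_t$. Step 4) does at least as well as adding $v_{t,i}/\gamma$ to every coordinate $i\in D_t$. It also does at least as well as optimizing the best single coordinate. If (2) holds at order $L$, these two comparisons give

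$$F_t-F_{t+1}\ge\frac{L\theta_t^2}{2\gamma},\qquad F_t-F_{t+1}\ge\tfrac12\|v_t\|_\infty^2 .\tag{4}$$

If (2) holds at order $p+Lt$, then (3), applied at $x^*$ and at $x_t$, gives

$$\frac\alpha2\|x_t-x^*\|^2\le F_t\le\sum_{i\in S\setminus I_t}\Big(|v_{t,i}|\,|x_i^*|-\frac\alpha2|x_i^*|^2\Big).\tag{5}$$

For $t<T$ the point $x_t$ is not optimal, so $S\not\subseteq I_t$ and (5) gives $F_t\ge\alpha x_{\min}^2/2$. The optimality conditions at $x^*$ give $F_0=\frac12\|Ax^*\|^2\le\|x^*\|^2$. Whenever (5) applies, we therefore have

$$F_0/F_t\le e^{\Lambda}\qquad(t<T).\tag{6}$$

### B. Exact Termination

*Theorem 4.1:* Let

$$T_0=\min\Big\{\frac{4p}{\alpha},\ \ 1+\kappa\big(2\sqrt{p/L}+\sqrt\Lambda\,\big)^2\Big\}.$$

If $A$ is $\delta$-isometric of order $p+LT_0$, then $T\le T_0$ and $x_T=x^*$.

Analyses of OMP such as [11] group the coefficients by size. We replace the grouping by an integral, using the nondecreasing function

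$$\Psi(\theta)=\sum_{i\in S}\Big(\theta|x_i^*|-\frac\alpha2|x_i^*|^2\Big)_+ .$$

*Lemma 4.2:* Let $c_1,c_2>0$. Suppose that each iteration $t$ in a set $\mathcal T$ has a number $\phi_t>0$ with

$$F_t-F_{t+1}\ge c_1\phi_t^2/2,\qquad F_t\le c_2\Psi(\phi_t).$$

Then $|\mathcal T|\le4c_2p/(c_1\alpha)$.

*Proof:* Fix $\theta>0$. The iterations in $\mathcal T$ with $\phi_t\le\theta$ cannot together remove more error than is present at the first of them. Hence

$$\sum_{t\in\mathcal T:\ \phi_t\le\theta}c_1\phi_t^2/2\le c_2\Psi(\theta).$$

Integrate against $4\theta^{-3}d\theta$ on $(0,\infty)$. The left side becomes $c_1|\mathcal T|$. The right side becomes $4c_2p/\alpha$, because for every $\xi>0$

$$\int_{\alpha\xi/2}^\infty\Big(\theta\xi-\frac\alpha2\xi^2\Big)4\theta^{-3}\,d\theta=\frac4\alpha .\qquad∎$$

*Proof of Theorem 4.1:* Suppose $T>T_0$, and consider the first $T'=\lfloor T_0\rfloor+1$ iterations. Inequalities (4)–(6) apply to each. Lemma 4.2 with $\phi_t=\|v_t\|_\infty$ and $c_1=c_2=1$ gives $T'\le4p/\alpha$.

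Next fix $0<\eta<1$, and call iteration $t$ *fast* if $F_t-F_{t+1}\ge\eta F_t/\kappa$. By (6), at most $1+\kappa\Lambda/\eta$ of the $T'$ iterations are fast. For any other iteration, bound each term of (5) with $i\in D_t$ by $v_{t,i}^2/(2\alpha)$. Using (4),

$$F_t\le\Psi(\theta_t)+\frac{L\theta_t^2}{2\alpha}\le\Psi(\theta_t)+\kappa(F_t-F_{t+1})\le\Psi(\theta_t)+\eta F_t .$$

Lemma 4.2 applies to these iterations with $\phi_t=\theta_t$, $c_1=L/\gamma$ and $c_2=1/(1-\eta)$. Thus

$$T'\le1+\frac{\kappa\Lambda}{\eta}+\frac{4\kappa p}{(1-\eta)L}.$$

The minimum over $\eta$ is the second expression in $T_0$. So $T'\le T_0$, a contradiction. Finally, $v_T=0$ and (5) give $x_T=x^*$. ∎

### C. Nearly Orthogonal Dictionaries

For small $\delta$, the factor 4 can be removed.

*Theorem 4.3:* There are absolute constants $\delta_0,C>0$ such that, if $\delta\le\delta_0$ and $A$ is $\delta$-isometric of order $p+LT_0$, then

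$$LT\le\big(\kappa+C\delta^{3/2}\ln(1/\delta)\big)\,p+C(L-1)\Lambda/\delta^2 .$$

The proof is in Appendix A. For $L=1$ the last term vanishes, so no assumption on dynamic range is needed.

*Corollary 4.4:* Let $A$ be $\delta$-isometric of order $5p/(1-\delta)$. Then OMP recovers every $p$-sparse $x^*$ from $Ax^*$ within $4p/(1-\delta)$ iterations. If $\delta\le\delta_0$, it does so within $(1+\delta+O(\delta^{3/2}\ln(1/\delta)))p$ iterations.

## V. Lower Iteration Bounds

### A. From Two Dimensions to Large Dictionaries

Our dictionaries consist of many blocks of atoms. In each block, a fraction $a$ of the atoms belongs to $S$. The interaction between the two kinds of atoms is specified by a $2\times2$ matrix function.

Let $a\in(0,1)$ be rational, let $0<\beta<1$, and put $q=(\sqrt a,\sqrt{1-a})^T$. An *$(a,\beta)$-template* is a function

$$\Phi(s)=\Phi_0+\frac{\Phi_1}{s+\nu}+\frac{\Phi_2}{s+1},\qquad0<\nu\le1,$$

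with real $2\times2$ coefficients and the following properties.

- Item 1) $\Phi(1)e_1=\chi q$ for some $\chi>0$.
- Item 2) The vector $w=\Phi_0^Tq$ satisfies $0\le w\le q$ entrywise. Also $\Phi_1^Tq=(1-\nu)w$ and $\Phi_2^Tq=0$.
- Item 3) The matrices $\Phi(s)$ for $\operatorname{Re}s\ge0$, and $(1-\tau)I+\tau\Phi_0$ for $0\le\tau\le1$, have all their singular values in $[\sqrt\beta,1]$.

Item 1) will make the solution sparse, Item 2) will fix the order of admissions, and Item 3) will control the isometry constant.

*Lemma 5.1:* Suppose an $(a,\beta)$-template exists, and let $0<\beta_1<\beta$ and $\beta_2>1$. There is a sequence of $N\times N$ matrices $A$ with unit-norm columns, vectors $x^*$, and integers $\bar T=(1-o(1))N$, with $N\to\infty$, such that:

i) the eigenvalues of $A^TA$ lie in $(\beta_1,\beta_2)$;

ii) $x^*$ has $p=aN$ nonzeros, at least one of them beyond position $\bar T$, and $\ln(\|x^*\|/x_{\min})=o(p)$;

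iii) for $0\le t<\bar T$, the least-squares residual of $Ax^*$ on the first $t$ atoms has strictly larger absolute correlation with atom $t+1$ than with any other atom.

The proof is in Appendix B. We now transfer these examples to the in-crowd algorithm.

*Lemma 5.2:* If an $(a,\beta)$-template exists with $\beta>1/\kappa$, then $k^*(L,\delta)\ge1/a$.

*Proof:* Let $G_1$ be a Gram matrix from Lemma 5.1. If $L=1$, take $\beta_1=1-\delta$, $\beta_2=1+\delta$ and $G=G_1$.

If $L\ge2$, choose $g\in(1,1+\delta)$ with $g\beta>1-\delta$. Take $\beta_1=(1-\delta)/g$ and $\beta_2=(1+\delta)/g$. Let $\Pi$ be the orthogonal projection onto the all-ones vector $\mathbf1\in\mathbb R^L$, and set

$$G=g\,G_1\otimes\Pi+\frac{L-g}{L-1}\,I\otimes(I-\Pi).$$

Replace $x^*$ by $x^*\otimes\mathbf1$, so that each atom becomes a group of $L$ atoms. After a least-squares fit on the first $t$ groups, the correlations are $g\,c\otimes\mathbf1$, where $c$ is the corresponding correlation vector for $G_1$.

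In both cases $G$ has unit diagonal and spectrum in $(1-\delta,1+\delta)$. For $t<\bar T$, the atoms of group $t+1$ have strictly larger absolute correlation than all other atoms.

These strict inequalities survive a small perturbation of the off-diagonal entries of $G$. We use one to make every least-squares coefficient in the first $\bar T$ steps nonzero. On an initial set $H$ of atoms, the coefficient of $i\in H$ is

$$x_i^*+\big(G_{HH}^{-1}G_{HH^c}\,x^*_{H^c}\big)_i .$$

This is a rational function of the off-diagonal entries. It is not identically zero, since it depends nontrivially on $G_{ij}$ for $j\in S\setminus H$. A generic perturbation avoids the finitely many zero sets.

Now put $A=G^{1/2}$ and $y=Ax^*+\lambda A^{-1}\operatorname{sgn}(x^*)$. Then $A^T(y-Ax^*)=\lambda\operatorname{sgn}(x^*)$, so $x^*$ is the unique minimizer of (1).

For a fixed member of the sequence, each subproblem solution is within $O(\lambda)$ of the corresponding least-squares fit to $Ax^*$. For small enough $\lambda$, the algorithm therefore admits the first $\bar T$ groups in order and deletes nothing. Hence $LT/p\ge(1-o(1))/a$. ∎

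*Remark:* Scaling $y$ and $\lambda$ together gives any prescribed $\lambda>0$. The case $L=1$, $\lambda=0$ gives the same lower bound for OMP. To obtain $M<N$, take the direct sum of $A$ with a wide matrix that is $\delta$-isometric of the required order, and pad $y$ with zeros.

### B. Matrices With Small Correlations

*Theorem 5.3:* For all $L\ge1$ and $0<\delta<1$, $k^*(L,\delta)\ge\kappa$.

*Proof:* Take $\nu=1$, $\Phi_1=\Phi_2=0$ and

$$\Phi_0=\sqrt a\begin{pmatrix}\sqrt a&-\sqrt{1-a}\\ \sqrt{1-a}&\sqrt a\end{pmatrix}.$$

Then $\Phi_0e_1=\sqrt a\,q$ and $w=(\sqrt a,0)^T$, which gives Items 1) and 2). The matrix $(1-\tau)I+\tau\Phi_0$ is a multiple of a rotation. Both of its squared singular values therefore equal

$$\|(1-\tau)q+\tau w\|^2=a+(1-\tau)^2(1-a)\in[a,1].$$

This is an $(a,a)$-template. Apply Lemma 5.2 with rational $a$ decreasing to $1/\kappa$. ∎

### C. Ill-Conditioned Matrices

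*Theorem 5.4:* For all $L\ge1$, $\liminf_{\delta\to1}k^*(L,\delta)/\kappa\ge4$.

*Proof:* Fix $0<\nu\le1/2$, and let $a$ be sufficiently small in terms of $\nu$. Put

$$c=\frac{2\sqrt a}{1+\nu},\qquad \mu(s)=\frac{s+1}{s+\nu}=1+\frac{1-\nu}{s+\nu}.$$

Define $\Phi(s)=c\,\Omega\,\Gamma(s)$, where

$$\Omega=\begin{pmatrix}\sqrt a&\sqrt{1-a}\\ \sqrt{1-a}&-\sqrt a\end{pmatrix},\qquad
\Gamma(s)=\begin{pmatrix}\frac{1+\nu}{2}\,\mu(s)&\frac{1-\nu}{2\nu}\,\mu(s)\\[3pt] \nu^{-2}\,\frac{s-1}{s+1}&-\nu^{-3}\end{pmatrix}.$$

The matrix $\Omega$ is orthogonal, with first column $q$ and determinant $-1$. Thus $\Phi(1)e_1=cq$, and

$$\Phi(s)^Tq=\mu(s)w,\qquad w=\Big(\sqrt a,\ \frac{c(1-\nu)}{2\nu}\Big)^T.$$

This gives Items 1) and 2) for small $a$.

Direct expansion gives $\det\Gamma(s)=-\nu^{-3}$. For $\operatorname{Re}s\ge0$ we have $|\mu(s)|\le1/\nu$, so the three entries of $\Gamma(s)$ other than $-\nu^{-3}$ have modulus at most $\nu^{-2}$. Hence $\|\Gamma(s)\|\le(1+2\nu)\nu^{-3}$. The two singular values multiply to the modulus of the determinant, so for small $a$ those of $\Phi(s)$ lie in $[c/(1+2\nu),1]$.

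It remains to treat $(1-\tau)I+\tau\Phi_0$. As $a\to0$,

$$\operatorname{tr}\Phi_0/c\ \to\ \nu^{-2}+\frac{1-\nu}{2\nu}>2 .$$

For small $a$ we therefore have $c\le1$ and $\operatorname{tr}\Phi_0\ge c+\det\Phi_0$, where $\det\Phi_0=c^2\nu^{-3}$. It follows that

$$\begin{aligned}\det\big((1-\tau)I+\tau\Phi_0\big)&=(1-\tau)^2+\tau(1-\tau)\operatorname{tr}\Phi_0+\tau^2\det\Phi_0\\&\ge c\,\big(1-\tau+\tau c\nu^{-3}\big).\end{aligned}$$

The norm of this matrix is at most $1$, and also at most $(1+2\nu)(1-\tau+\tau c\nu^{-3})$. Its smaller singular value is thus at least $c/(1+2\nu)$. Item 3) holds with

$$\beta=\frac{4a}{(1+\nu)^2(1+2\nu)^2}.$$

For $\delta$ close enough to 1, choose rational $a$ so that $\beta$ decreases to $1/\kappa$. Lemma 5.2 gives $k^*(L,\delta)\ge4\kappa(1+\nu)^{-2}(1+2\nu)^{-2}$. Now let $\nu\to0$. ∎

*Proof of Theorem 1.1:* If $\Lambda=o(p)$, then $p+LT_0\le(1+4\kappa+o(1))p\le6\kappa p$ for large $p$. Theorems 4.1 and 4.3 therefore apply and give the upper bounds. Theorems 5.3 and 5.4 give the lower bounds. ∎

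### D. Large Dynamic Range

Some restriction on $\Lambda$ is necessary for an overhead that is bounded independently of $L$.

*Theorem 5.5:* For all $p$, $L$, $\lambda>0$ and $0<\delta<1$, there is a problem with $T=p$ and $\Lambda=O_\delta(p)$ whose matrix satisfies (2) for all vectors.

*Proof:* Let $G$ be the $p\times p$ tridiagonal matrix with diagonal entries $1$ and neighboring entries $-\delta/2$. Its spectrum lies in $[1-\delta,1+\delta]$. Take $A=G^{1/2}$ and $A^Ty=\lambda\mathbf1+e_1$.

By the Neumann series, each leading $t\times t$ block $G_t$ has an entrywise positive inverse. The solution on the first $t$ atoms is therefore $G_t^{-1}e_1$. At that point the correlation of atom $t+1$ exceeds $\lambda$, while those of later atoms equal $\lambda$. Each iteration thus admits exactly one atom.

Finally, $x^*=G^{-1}e_1$ satisfies $x_{\min}\ge(\delta/2)^{p-1}$ and $\|x^*\|\le1/\alpha$. ∎

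## VI. Computational Complexity

One pass over a dense dictionary costs $O(MN)$ operations. Under the hypothesis of Theorem 4.1, the outer loop therefore costs

$$O\big(\kappa MN\min\{p,\ p/L+\Lambda\}\big).$$

This bound is for the exact solution, and it does not depend on how close inactive atoms are to the threshold $\lambda$.

For fixed $L$ and $\delta$, normalized Gaussian matrices satisfy the hypothesis with high probability once $M$ is a sufficiently large multiple of $p\ln(eN/p)$ [3]. We do not claim that the benchmark matrices of [1] meet it. The slow examples are also asymptotic: some of their error terms decay only like $1/\ln N$.

## VII. Conclusion

On restricted isometry dictionaries with subexponential dynamic range, the overhead of the in-crowd algorithm is asymptotically bounded by a constant. The lower bound $p/L$ of [1] can be raised in the worst case by a factor $\kappa$, and by no more than $4\kappa$. The first factor is correct to first order as $\delta\to0$, and the second is asymptotically correct as $\delta\to1$. We have not determined $k^*(L,\delta)$ exactly for intermediate $\delta$.

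## Appendix A
## Proof of Theorem 4.3

Here $C$ denotes absolute constants, and $\delta$ is sufficiently small. Discard the atoms that are never admitted. This does not change the run, and by Theorem 4.1 it keeps $S$ and leaves at most $LT_0$ atoms. We may therefore assume $\|I-A^TA\|\le\delta$.

The thresholding map of [18],

$$b(x)=\operatorname{soft}\big(x+A^T(y-Ax)\big),$$

is then $\delta$-Lipschitz. The optimality conditions give $b(x_t)=x_t+v_t$ and $b(x^*)=x^*$. The definition of $\theta_t$ gives

$$\sum_i(v_{t,i}^2-\theta_t^2)_+\le(L-1)\theta_t^2 .\tag{7}$$

*Windows.* Put $\eta=\delta^2$ and $t_0=0$. Let $t_{j+1}$ be the first $t>t_j$ with $\theta_t^2<(1-\eta)\theta_{t_j}^2$. The process ends at some $t_J=T$. Window $j$ consists of the iterations $t_j\le t<t_{j+1}$.

Write $x^j,v^j,I^j,F^j$ and $\vartheta_j$ for the values of $x,v,I,F$ and $\theta$ at time $t_j$. Let $b^j=b(x^j)$, and define

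$$Q_j=\frac{2(F^j-F^{j+1})}{\vartheta_j^2},\qquad Q=\sum_{j<J}Q_j,\qquad Y=(L-1)J .$$

Summing (4) over each window gives

$$LT\le\gamma Q/(1-\eta).\tag{8}$$

By (4), $L\theta_0^2\le2\gamma F_0$. By (5), $F_t\le pL\theta_t^2/(2\alpha)$. Together with (6), these give $\theta_0^2/\theta_t^2\le\kappa pe^\Lambda\le e^{2\Lambda}$ for $t<T$. Hence $J\le1+2\Lambda/\eta$, and

$$Y\le C(L-1)\Lambda/\delta^2 .\tag{9}$$

*Entries and exits.* Atom $i$ *enters* in window $j$ if $i\in I^{j+1}\setminus I^j$, and *exits* if $i\in I^j\setminus I^{j+1}$. Apply (3) at $x^j$ with $h=x^{j+1}-x^j$. Only entering atoms contribute to $\langle v^j,h\rangle$, and for them $v_i^j=b_i^j$. For exiting atoms, $h_i=-b_i^j$. Therefore

$$\alpha Q_j\le\sum_{i\text{ enters}}\frac{(b_i^j)^2}{\vartheta_j^2}-\alpha^2\sum_{i\text{ exits}}\frac{(b_i^j)^2}{\vartheta_j^2}.\tag{10}$$

By (7), capping each entry term at 1 lowers the sum over all windows by at most $Y$. After capping, the last entries of the atoms of $S$ contribute at most $p$.

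Call all other entries *wasted*, and let $P$ be their number. Every entry requires an admission, so $P\le LT-p$. For a wasted entry of $i$ in window $j$, let $j'$ be the window of its next exit. If there is none, then $i\notin S$; in that case put $j'=J$, so that $b_i^{j'}=0$. Set

$$\rho=\min\{1,|b_i^j|/\vartheta_j\},\qquad\zeta=|b_i^j-b_i^{j'}|/\vartheta_j .$$

Since $\vartheta_{j'}\le\vartheta_j$, the entry and its exit, if any, together contribute at most

$$\rho^2-\alpha^2(\rho-\zeta)_+^2\le2\delta+2\zeta .$$

Let $Z^2$ be the sum of $\zeta^2$ over the wasted entries. Summing (10) and using the Cauchy–Schwarz inequality gives

$$\alpha Q\le p+Y+2\delta P+2Z\sqrt P .\tag{11}$$

*Bounding $Z$.* We use the dyadic decomposition of Rademacher and Menshov, as applied to square variation in [19].

For $j<k\le J$, put $h=x^j-x^k$ and $D=I^j\setminus I^k$. Apply (3) at $x^k$. The inner product $\langle v^k,h\rangle$ involves only indices in $D$, and is at most $\|v^k_D\|^2/\alpha+\alpha\|h\|^2/4$. Using (7),

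$$\frac\alpha4\|h\|^2\le F^j-F^k+\frac{(|D|+L-1)\,\vartheta_k^2}{\alpha}.$$

Each member of $D$ exits in one of the windows $j,\dots,k-1$, and there are at most $LT\le CQ$ exits in all. So for any family of intervals $[j,k]$ with disjoint interiors,

$$\sum_{[j,k]}\frac{\|b^j-b^k\|^2}{\vartheta_j^2}\le C\delta^2(Q+Y).\tag{12}$$

Let $\ell=\lceil\log_2(1/\eta)\rceil$, and call the multiples of $2^\ell$ *anchors*. We have $2F^j=\sum_{k\ge j}Q_k\vartheta_k^2$ and $\vartheta_k^2\le(1-\eta)^{k-j}\vartheta_j^2$. Since $(1-\eta)^{2^\ell}\le e^{-1}$, (5) gives

$$\sum_{\text{anchors }j<J}\frac{\|b^j-x^*\|^2}{\vartheta_j^2}\le\frac{\delta^2}{\alpha}\sum_{\text{anchors }j<J}\frac{2F^j}{\vartheta_j^2}\le\frac{\delta^2Q}{\alpha(1-e^{-1})}.\tag{13}$$

Consider the interval $[j,j']$ of a wasted entry of atom $i$. Remove the part between its first and last anchors, if it has any. What remains splits into at most $2\ell$ dyadic intervals of length less than $2^\ell$. If the two anchors differ, bound the change of $b_i$ between them by the sum of its two distances from $x_i^*$. An anchor at $J$ contributes zero.

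This bounds $\zeta$ by a sum of at most $2\ell+2$ terms. In each term we may replace $\vartheta_j$ by the value of $\vartheta$ at the term's own left endpoint or anchor, which is no larger. For fixed $i$ the intervals $[j,j']$ are disjoint, so no term is used twice. The Cauchy–Schwarz inequality, (12) for each of the $\ell$ lengths, and (13) now give

$$Z^2\le C\ell^2\delta^2(Q+Y).\tag{14}$$

*Conclusion of the proof.* Put $\kappa'=\kappa/(1-\eta)=\kappa+O(\delta^2)$ and $X=\kappa'\alpha Q-p+Y$. By (8), $P\le LT-p\le X$. Also $Q+Y\le p+X$. Inequalities (11) and (14) yield

$$X\le(\kappa'-1)p+CY+C\ell\delta\big(X+\sqrt{Xp}\big).\tag{15}$$

For small $\delta$, the last term is at most $X/2+C\ell^2\delta^2p$. Hence $X\le C(\delta p+Y)$, and so $\sqrt{Xp}\le C(\sqrt\delta\,p+Y/\sqrt\delta)$.

Substitute these two bounds into the right side of (15). Since $\ell\sqrt\delta\le C$,

$$X\le(\kappa-1)p+C\ell\delta^{3/2}p+CY .$$

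The theorem follows from $LT\le p+X$, (9), and $\ell=O(\ln(1/\delta))$. ∎

## Appendix B
## Proof of Lemma 5.1

Fix the template and a small $\varepsilon>0$. Let $m\to\infty$ through integers for which $am$ is an integer. Implied constants may depend on the template and on $\varepsilon$.

*The matrix.* Divide $N=m^4$ coordinates into $n=m^3$ consecutive blocks of length $m$. Call the first $am$ coordinates of each block *true* and the others *false*. Identify $\mathbb R^2$ with the plane in $\mathbb R^m$ spanned by the normalized indicators of these two sets. The all-ones vector is then $\sqrt m\,q$.

Put $H_m=\sum_{l=1}^m1/l$, and define

$$W(z)=\frac1{H_m}\sum_{l=1}^m\frac{z^l}{l},\qquad E_\nu(z)=\frac1{m^2}\sum_{l\ge1}e^{-\nu l/m^2}z^l,$$

$$U(z)=I+W(z)(\Phi_0-I)+E_\nu(z)\Phi_1+E_1(z)\Phi_2=\sum_{l\ge0}U_lz^l .$$

Extend $U(z)$ by the identity on the orthogonal complement of the plane. Let $\mathbf U$ be the block upper triangular matrix whose $(j,j+l)$ block is $U_l$. Define $B$ by $(Bh)_i=h_i-\varepsilon h_{i+1}$, with $h_{N+1}=0$. The product $R=B\mathbf U$ is upper triangular with unit diagonal. We obtain $A$ by normalizing its columns.

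We have $U_0=I$, $\sum_l\|U_l\|=O(1)$ and $\max_{l\ge1}\|U_l\|=o(1)$. For $l\ge1$, the matrix $U_l$ acts only on the plane, so its entries are $O(\|U_l\|/m)$. Three facts follow.

- $\mathbf U$ and $\mathbf U^T$ are bounded as operators on $l_\infty$.
- $\mathbf Ue_i$ and $\mathbf U^Te_i$ are within $O(m^{-1/2})$ of $e_i$ in Euclidean norm.
- The column norms of $R$ lie between $1-o(1)$ and $\sqrt{1+\varepsilon^2}+o(1)$.

*Singular values.* We first show that $W(z)$ is within $o(1)$ of the segment $[0,1]$, uniformly on $|z|\le1$. Let $z=e^{\mathrm i\omega}$ with $0<|\omega|\le\pi$. In $\sum_{l\le m}z^l/l$, the terms with $l<1/|\omega|$ have positive real parts, and their imaginary parts total at most 1 in modulus. By summation by parts, the remaining terms total at most $|\omega|/|\sin(\omega/2)|\le\pi$ in modulus. Hence

$$-\pi/H_m\le\operatorname{Re}W\le1,\qquad|\operatorname{Im}W|\le(1+\pi)/H_m .$$

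Continuity and the maximum principle extend these bounds to the closed disc.

Put $s=m^2(1-z)$, so that $\operatorname{Re}s\ge0$. Uniformly on the disc,

$$E_\nu(z)=\frac{z}{s+m^2(e^{\nu/m^2}-1)}=\frac1{s+\nu}+o(1),$$

and likewise for $E_1$. There are two cases on the plane.

- If $|s|\ge\sqrt m$, then $U(z)=(1-\tau)I+\tau\Phi_0+o(1)$ for some $\tau\in[0,1]$.
- If $|s|<\sqrt m$, then $|W(z)-1|\le m|1-z|=o(1)$, so $U(z)=\Phi(s)+o(1)$.

By Item 3), $\|U(z)\|\le1+o(1)$ and $\|U(z)^{-1}\|\le\beta^{-1/2}+o(1)$ on the disc. In particular, $U(z)^{-1}$ is analytic there, and $\mathbf U^{-1}$ is the triangular block Toeplitz matrix of its Taylor coefficients. The norm of a finite block Toeplitz matrix is at most the supremum norm of its symbol. So the singular values of $\mathbf U$ lie in $[\sqrt\beta-o(1),1+o(1)]$.

Multiplying by $B$ and normalizing the columns change these bounds by factors within $2\varepsilon+o(1)$ of 1. Choosing $\varepsilon$ small proves i).

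*The signal.* Let block $j$ of a vector $x$ be $e^{-j/m^2}\sqrt m\,e_1/\chi$, in the coordinates of the plane. Multiply its entries by the column norms of $R$ to obtain $x^*$, so that $Ax^*=Rx$. The support of $x^*$ consists of the $aN$ true coordinates, and $\ln(\|x^*\|/x_{\min})=O(m)$. With $\bar T=m\lfloor n-m^{5/2}\rfloor$, this proves ii).

At $z=e^{-1/m^2}$ we have $s\to1$, so $U(z)=\Phi(1)+o(1)$ on the plane. By Item 1), every entry in block $j$ of $\mathbf Ux$ equals

$$e^{-j/m^2}(1+o(1))+O(e^{-m}),\tag{16}$$

uniformly in $j$. The last term accounts for the truncation after $n$ blocks.

*The order of admissions.* Let $t<\bar T$, and let coordinate $t+1$ lie in block $j$. Then $e^{-m}\le e^{-\sqrt m}e^{-j/m^2}$. Since $R$ is triangular, the least-squares residual $r$ is $Rx$ with its first $t$ entries set to zero.

Let $d$ vanish on the first $t$ coordinates and equal $e^{-l/m^2}$ on the remaining coordinates of block $j+l$, for $l\ge0$. From now on, errors are measured in $l_\infty$ and are uniform in $t$. By (16),

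$$r=(1-\varepsilon)e^{-j/m^2}\big(d+o(1)\big).$$

Also $B^Td=(1-\varepsilon)d+\varepsilon e_{t+1}+o(1)$. Thus $R^Tr$ is a positive multiple of

$$(1-\varepsilon)\,\mathbf U^Td+\varepsilon e_{t+1}+o(1).\tag{17}$$

On blocks up to $j$, $\mathbf U^Td$ agrees with $d$. On block $j+l$ with $l\ge1$, we may replace block $j$ of $d$ by the all-ones vector, at a cost $O(\|U_l\|)=o(1)$. Put $\tau=l/m^2$ and $\sigma=H_{\min(l,m)}/H_m\in[0,1]$. By Item 2) and a geometric sum, this block of $\mathbf U^Td$ equals, up to $o(1)$,

$$\begin{aligned}&\sqrt m\,\Big[e^{-\tau}q+\sigma e^{-\tau}(w-q)+(e^{-\nu\tau}-e^{-\tau})w\Big]\\&\qquad=\sqrt m\,\Big[(1-\sigma)e^{-\tau}q+\big(e^{-\nu\tau}-(1-\sigma)e^{-\tau}\big)w\Big].\end{aligned}$$

The two weights on the right are nonnegative and sum to $e^{-\nu\tau}\le1$. As vectors in $\mathbb R^m$, both $\sqrt m\,q$ and $\sqrt m\,w$ have entries in $[0,1]$. Hence $\|\mathbf U^Td\|_\infty\le1+o(1)$.

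Entry $t+1$ of (17) is therefore $1+o(1)$, and every other entry has modulus at most $1-\varepsilon+o(1)$. Since $(1-\varepsilon)\sqrt{1+\varepsilon^2}<1$, atom $t+1$ still has strictly the largest absolute correlation after the columns are normalized. This proves iii). ∎
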